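\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ineq}{\preccurlyeq}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\val}[1]{\lVert #1\rVert_{\MM}}
\newcommand{\prv}[1]{\lvert #1\rvert_{\Sigma}}
\DeclareMathOperator{\Rg}{Rg}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\PSL}{PSL}

\begin{document}

\title{Finite bases in fuzzy inequational logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the degrees to which inequalities hold in a finite algebra with fuzzy order can be derived from finitely many graded axioms. For ordinary identities, finite lattices and finite groups always have a finite basis, by theorems of McKenzie and of Oates and Powell. We show that the graded version of either theorem holds if and only if the multiplication of truth degrees is idempotent. Over every other complete residuated lattice, a finite lattice is finitely based under all fuzzy orders if and only if it is distributive. A finite group with this property has abelian Sylow subgroups, and the only nonabelian finite simple groups with the property are $A_5$ and $\PSL_2(8)$. As an application, we prove that a finite residuated lattice with no idempotents other than $0$ and $1$, regarded as a lattice ordered by its own residuum, is finitely based if and only if it is distributive.
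\end{abstract}

\section{Introduction}

In this paper, we study the finite basis problem in the fuzzy inequational logic of Vychodil~\cite{Vy:Fil}. The models of that logic are algebras with fuzzy orders. Each model assigns to every inequality between terms a truth degree from a complete residuated lattice $\LL$. The completeness theorem of~\cite{Vy:Fil} describes the consequences of given graded axioms. We go in the opposite direction: given a finite model, are there finitely many graded axioms which prove every inequality exactly to its truth degree?

The question is most interesting for algebras whose identities cause no difficulty. Every finite lattice has a finite basis of identities~\cite{McK}, and so does every finite group~\cite{OP}. In a graded proof, however, the degree of an axiom enters the result once for each use of the axiom. For example, the inequality
\begin{equation}\label{eq:delta}
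 \delta_n\colon\quad x\wedge(y_1\vee\dots\vee y_n)\ineq(x\wedge y_1)\vee\dots\vee(x\wedge y_n)
\end{equation}
follows by $n-1$ uses of the distributive law. If that law holds only partially, this proof may lose more and more as $n$ grows, whereas the truth degree of $\delta_n$ in a finite model is eventually constant. The problem is whether some better finite set of axioms avoids the loss.

Call a finite algebra \emph{robust} if it is finitely based under every $\LL$-order, for every $\LL$. We show that robustness can be tested on any single $\LL$ whose multiplication is not idempotent (Theorem~\ref{th:crit}). The main results are these.
\begin{itemize}
\item A finite lattice is robust if and only if it is distributive. In the nondistributive case, the failure occurs for a three-valued fuzzy order which extends the lattice order (Theorem~\ref{th:lat}).
\item A robust finite group has abelian Sylow subgroups, and the order of its derived subgroup is coprime to the index. A finite nilpotent group is robust if and only if it is abelian. A nonabelian finite simple group is robust if and only if it is $A_5$ or $\PSL_2(8)$ (Theorem~\ref{th:grp}).
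\item All finite lattices with $\LL$-order are finitely based if and only if the multiplication of $\LL$ is idempotent. The same holds for finite groups (Theorem~\ref{th:dich}).
\end{itemize}
The proof for lattices uses Tucker's combinatorial form of the Borsuk--Ulam theorem. The proof for groups uses published results which depend on the classification of finite simple groups.

Earlier work on algebras with fuzzy equalities and fuzzy orders provides completeness and variety theorems~\cite{Be,BeVy,Vy:Awfo,Vy:Fil}. For the related quantitative algebras, there are results on axiomatizable classes~\cite{MPP} and on theories whose consequences have finite proofs~\cite{Mio}. We know of no earlier study of finite bases of finite models in these settings. The classical problem is surveyed in~\cite{Dr}. The nearest classical analogues of our results concern quasi-identities. Some finite lattices have no finite basis of quasi-identities~\cite{Belkin}, and a finite group has one if and only if its Sylow subgroups are abelian~\cite{Ol}. For groups, robustness turns out to be strictly stronger. Our criterion for robustness is related to the condition of Lehtonen and Szendrei~\cite{LS} that all operations be equivalent, relative to a clone, to operations of bounded arity. It is also related to verbal width in groups~\cite{Segal}.

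Section~\ref{sec:prelim} recalls the logic. Section~\ref{sec:bases} introduces bases and proves the criterion. Sections~\ref{sec:lat} and~\ref{sec:grp} treat lattices and groups. Section~\ref{sec:app} applies the results to the structures of truth degrees themselves.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and recalls what we need from~\cite{Vy:Awfo,Vy:Fil}.

\subsection{Truth Degrees and Fuzzy Orders}

Throughout, $\LL=\langle L,\wedge,\vee,\otimes,\to,0,1\rangle$ is a complete residuated lattice. Thus $L$ is a complete lattice, $\otimes$ is a commutative monoid operation whose unit is the top element $1$, and $a\otimes b\le c$ is equivalent to $a\le b\to c$. It follows that $\otimes$ distributes over suprema and that $a\otimes b\le a\wedge b$. Powers $a^m$ refer to $\otimes$. We call $\LL$ \emph{idempotent} if $a^2=a$ for all $a\in L$.

All algebras have finitely many basic operations. A \emph{translation} of an algebra $A$ is a unary map obtained by fixing all but one argument of a basic operation. An \emph{$\LL$-order} on $A$ is a map ${\ineq}\colon A^2\to L$ such that
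\begin{gather}
 (p\ineq q)=(q\ineq p)=1\ \text{ if and only if }\ p=q,\label{eq:ref}\\
 (p\ineq q)\otimes(q\ineq r)\le(p\ineq r),\label{eq:tra}\\
 (p\ineq q)\le\bigl(\tau(p)\ineq\tau(q)\bigr)\ \text{ for every translation }\tau.\label{eq:com}
\end{gather}
Given \eqref{eq:ref} and \eqref{eq:tra}, condition \eqref{eq:com} is equivalent to the compatibility condition of~\cite{Vy:Fil}, since arguments can be changed one at a time. The pair $\MM=\langle A,\ineq\rangle$ is an \emph{algebra with $\LL$-order}.

\subsection{Truth and Provability}

Terms are formed over a countably infinite set of variables. We write $t\approx t'$ for an ordinary identity. The \emph{range} of a pair of terms in $A$ is
\[
 \Rg(t,t')=\{(v(t),v(t'));\ v\text{ is a valuation in }A\},
\]
and the \emph{truth degree} of the inequality $t\ineq t'$ in $\MM$ is
\[
 \val{t\ineq t'}=\textstyle\bigwedge\{p\ineq q;\ (p,q)\in\Rg(t,t')\}.
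\]

A \emph{theory} $\Sigma$ assigns a degree $\Sigma(t,t')\in L$ to each pair of terms. Proofs start from the graded formulas $\langle t\ineq t',\Sigma(t,t')\rangle$ and $\langle t\ineq t,1\rangle$. They use the rules
\begin{gather*}
 \mathrm{Tra}\colon\frac{\langle t\ineq t',a\rangle\quad\langle t'\ineq t'',b\rangle}{\langle t\ineq t'',a\otimes b\rangle},
 \qquad
 \mathrm{Inv}\colon\frac{\langle t\ineq t',a\rangle}{\langle\sigma(t)\ineq\sigma(t'),a\rangle},\\[4pt]
 \mathrm{Com}\colon\frac{\langle t_1\ineq t_1',a_1\rangle\ \cdots\ \langle t_n\ineq t_n',a_n\rangle}
 {\langle f(t_1,\dots,t_n)\ineq f(t_1',\dots,t_n'),a_1\otimes\dots\otimes a_n\rangle},
\end{gather*}
where $\sigma$ is a substitution and $f$ is an operation symbol. The \emph{provability degree} $\prv{t\ineq t'}$ is the supremum of all $a$ for which $\langle t\ineq t',a\rangle$ has a proof. We call $\MM$ a \emph{model} of $\Sigma$ if $\Sigma(t,t')\le\val{t\ineq t'}$ for all $t,t'$. By the completeness theorem of~\cite{Vy:Fil}, $\prv{t\ineq t'}$ is the infimum of $\val{t\ineq t'}$ over all models of $\Sigma$.

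\section{Bases of Graded Inequalities}\label{sec:bases}

In this section, we reduce robustness to a condition which does not mention truth degrees.

\begin{definition}
A theory $\Sigma$ is a \emph{basis} of $\MM$ if $\prv{t\ineq t'}=\val{t\ineq t'}$ for all $t,t'$. It is \emph{finite} if its \emph{support} $\{(t,t');\ \Sigma(t,t')\ne0\}$ is finite. We call $\MM$ \emph{finitely based} if it has a finite basis. A finite algebra $A$ is \emph{robust} if $\langle A,\ineq\rangle$ is finitely based for every $\LL$ and every $\LL$-order $\ineq$ on $A$.
\end{definition}

Note that $\MM$ is a model of each of its bases.

We use the familiar presentation of proofs as rewriting sequences; see~\cite{GD} for weighted rewriting in general. A \emph{context} $C$ is a term with exactly one occurrence of a hole. A \emph{step with axiom $(u,u')$} is a pair $(C[\sigma(u)],C[\sigma(u')])$, where $\sigma$ is a substitution. A \emph{chain} from $t$ to $t'$ is a sequence $t=t_0,\dots,t_m=t'$, with $m\ge0$, in which each $(t_{i-1},t_i)$ is a step with a specified axiom $(u_i,u_i')$. Its \emph{weight} is $\Sigma(u_1,u_1')\otimes\dots\otimes\Sigma(u_m,u_m')$.

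\begin{lemma}\label{le:chain}
$\prv{t\ineq t'}$ is the supremum of the weights of all chains from $t$ to $t'$.
\end{lemma}
\begin{proof}
A step is derived from its axiom, to the same degree, by Inv, Com, and reflexivity. Steps are then joined by Tra. Conversely, induction on proofs shows that a provable $\langle t\ineq t',a\rangle$ with $a\ne0$ has a chain of weight $a$. For Tra, concatenate the chains. For Com, rewrite the arguments in turn. For Inv, apply the substitution to the whole chain.
\end{proof}

Call a relation $R\subseteq A^2$ \emph{stable} if it is reflexive and preserved by all translations. If $\ineq$ is an $\LL$-order and $b\in L$, then the \emph{cut} $\{(p,q);\ (p\ineq q)\ge b\}$ is stable. The next lemma gives a converse.

\begin{lemma}\label{le:three}
Let $a\in L$ satisfy $a^2<a$. Let $\sqsubseteq$ be a stable partial order on $A$, and let $R$ be a stable relation with ${\sqsubseteq}\circ R\circ{\sqsubseteq}\subseteq R$. Then the following is an $\LL$-order on $A$:
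\[
 p\ineq q=\begin{cases}
 1,&\text{if }p\sqsubseteq q,\\
 a,&\text{if }(p,q)\in R\text{ and }p\not\sqsubseteq q,\\
 a^2,&\text{if }(p,q)\notin R.
 \end{cases}
\]
\end{lemma}
\begin{proof}
The assumptions give ${\sqsubseteq}\subseteq R$ and $a\ne1$, so the map is well defined and satisfies~\eqref{eq:ref}. In~\eqref{eq:tra}, if neither factor is $1$, then the product is at most $a^2$. If a factor is $1$, use the transitivity of $\sqsubseteq$ and the assumption on $R$. Stability gives~\eqref{eq:com}.
\end{proof}

\begin{theorem}\label{th:crit}
Let $A$ be a finite algebra and suppose that $\LL$ is not idempotent. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $A$ is robust.
\item[\rm(ii)] $A$ is finitely based under every $\LL$-order.
\item[\rm(iii)] The identities of $A$ have a finite basis, and there is $k$ with the following property. Whenever $R$ is stable and $\Rg(t,t')\subseteq R$, there is a step $(s,s')$ such that $A$ satisfies $t\approx s$ and $t'\approx s'$, and whose axiom has at most $k$ variables and has range contained in $R$.
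\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii) and choose $a$ with $a^2<a$. There are finitely many stable relations, so it suffices to find $k$ for each of them. Given $R$, apply Lemma~\ref{le:three} with equality as $\sqsubseteq$. Let $\Sigma$ be a finite basis of the resulting structure, and let $k\ge1$ bound the number of variables of each pair in its support. We have $\Sigma(u,u')\le a$ if $A$ does not satisfy $u\approx u'$, and $\Sigma(u,u')\le a^2$ if $\Rg(u,u')\nsubseteq R$.

If $\Rg(t,t')\subseteq R$, then $\prv{t\ineq t'}\ge a$. By Lemma~\ref{le:chain}, some chain from $t$ to $t'$ has weight $\nleq a^2$. All its axioms lie in the support and have range in $R$, and at most one of its steps has an axiom which is not an identity of $A$. If there is such a step, it is the required one. Otherwise, take the step $(t,t)$ with axiom $(x,x)$. Similarly, if $A$ satisfies $t\approx t'$, then some chain from $t$ to $t'$ has weight $\nleq a$, and its axioms are identities of $A$ from the support. These finitely many identities therefore form a basis of identities. This proves (iii).

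Assume (iii), and let $\MM=\langle A,\ineq\rangle$ be given over any structure of degrees. Choose one term for each of the finitely many $k$-ary term operations of $A$. Let $\Gamma$ consist of all pairs of chosen terms and of both directions of a finite basis of identities. Let $\Sigma$ assign to the pairs in $\Gamma$ their truth degrees, and $0$ to all other pairs. Then $\MM$ is a model of $\Sigma$. By Birkhoff's completeness theorem, every identity of $A$ has a chain of weight $1$. Given $t,t'$, put $b=\val{t\ineq t'}$ and apply (iii) to the cut at $b$. After renaming variables and passing to the chosen terms, we may assume that the axiom of the step belongs to $\Gamma$. Its degree is at least $b$. Hence $\prv{t\ineq t'}\ge b$, and soundness gives equality.
\end{proof}

Idempotent structures of degrees behave differently, because repeated use of an axiom costs nothing. We take lattices in the type $\{\wedge,\vee\}$ and groups in the type $\{\cdot,{}^{-1},1\}$.

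\begin{lemma}\label{le:idem}
If $\LL$ is idempotent, then every finite lattice with $\LL$-order and every finite group with $\LL$-order is finitely based.
\end{lemma}
\begin{proof}
Let $\MM=\langle A,\ineq\rangle$. Only finitely many truth degrees $b$ occur, and their cuts are stable preorders. It suffices to find, for each stable preorder $\sqsubseteq$, a finite set $\Gamma$ of inequalities valid for $\sqsubseteq$ such that every inequality valid for $\sqsubseteq$ has a chain with axioms in $\Gamma$. Indeed, take the union of these sets and give each member its truth degree. An inequality of degree $b$ then has a chain whose axioms have degrees at least $b$, and so its weight is at least $b$.

In a group, the map $x\mapsto gx^{-1}h$ is a composition of translations which interchanges $g$ and $h$. Thus $\sqsubseteq$ is a congruence, and we apply the Oates--Powell theorem to the quotient.

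For lattices, we use the known description of stable preorders by pairs of congruences~\cite{CS}. For a stable preorder $\sqsubseteq$ on any lattice, put
\[
 \theta^+=\{(p,q);\ p\wedge q\sqsubseteq p\vee q\},\qquad
 \theta^-=\{(p,q);\ p\vee q\sqsubseteq p\wedge q\}.
\]
On pairs $p\le q$, both relations are transitive and preserved by translations. So they are congruences by the Gr\"atzer--Schmidt test~\cite{Gr}. Taking meets with $p$ and with $q$ shows that
\begin{equation}\label{eq:theta}
 p\sqsubseteq q\quad\text{if and only if}\quad(p,p\wedge q)\in\theta^-\text{ and }(p\wedge q,q)\in\theta^+.
\end{equation}
By McKenzie's theorem, the lattices $A/\theta^\pm$ have finite bases of identities $E^\pm$. Let $\Gamma$ consist of both directions of the lattice axioms, of $s\wedge s'\ineq s\vee s'$ for $s\approx s'$ in $E^+$, and of $s\vee s'\ineq s\wedge s'$ for $s\approx s'$ in $E^-$. Derivability from $\Gamma$ induces a stable preorder on the free lattice. Its two congruences are fully invariant and contain $E^+$ and $E^-$, respectively. Hence they contain all identities of $A/\theta^+$ and of $A/\theta^-$. Applying \eqref{eq:theta} in $A$ and in the free lattice, we see that every inequality valid for $\sqsubseteq$ is derivable.
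\end{proof}

\section{Lattices with Fuzzy Order}\label{sec:lat}

We now show that the inequalities \eqref{eq:delta} obstruct robustness in every finite nondistributive lattice. Such a lattice contains the pentagon $N_5$ or the diamond $M_3$. We write $\bot$ and $\top$ for the bounds of a lattice and $\two$ for the two-element lattice. An inequality \emph{fails} in a lattice if it is not valid for the ordinary lattice order.

We need Tucker's lemma in the form used by Matou\v{s}ek~\cite{Mat}. Order the nonzero vectors in $\{+,-,0\}^n$ by putting $\varepsilon\le\eta$ if $\eta$ agrees with $\varepsilon$ in all nonzero coordinates of $\varepsilon$. Let $\lambda$ map these vectors to $\{\pm1,\dots,\pm m\}$. Suppose that $\lambda(-\varepsilon)=-\lambda(\varepsilon)$ for all $\varepsilon$, and that $\lambda(\varepsilon)\ne-\lambda(\eta)$ whenever $\varepsilon\le\eta$. The lemma states that $m\ge n$.

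The key fact is that boundedly many terms cannot detect all failures of $\delta_n$.

\begin{lemma}\label{le:wit}
Let $K$ be $N_5$ or $M_3$, let $s_1,\dots,s_k$ be lattice terms, and let $n>2^k$. There is a valuation in $K$ which falsifies $\delta_n$ and under which the values of $s_1,\dots,s_k$ lie in a distributive sublattice of $K$.
\end{lemma}
\begin{proof}
In all valuations below, variables which are not mentioned get the value~$\bot$.

Let $K=N_5$ consist of $\bot<\alpha<\beta<\top$ and a fifth element $\gamma$. Let $e_i$ be the valuation in $\two$ with $e_i(y_i)=\top$. Since $n>2^k$, there are $i\ne j$ with $e_i(s_l)=e_j(s_l)$ for all $l$. Put $v(x)=\beta$, $v(y_i)=\alpha$, and $v(y_j)=\gamma$. The two sides of $\delta_n$ get the values $\beta$ and $\alpha$, so $v$ falsifies $\delta_n$. Let $f,g\colon N_5\to\two$ be the homomorphisms given by the prime filters $\{\alpha,\beta,\top\}$ and $\{\gamma,\top\}$. Then $g\circ v=e_j$ and $f\circ v\ge e_i$. Since terms are monotone,
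\[
 g(v(s_l))=e_j(s_l)=e_i(s_l)\le f(v(s_l)).
\]
Therefore $v(s_l)\ne\gamma$, and all $v(s_l)$ lie in the totally ordered sublattice $\{\bot,\alpha,\beta,\top\}$.

Let $K=M_3$ have atoms $\alpha,\beta,\gamma$, and suppose that there is no valuation as claimed. For a nonzero $\varepsilon\in\{+,-,0\}^n$, put $v_\varepsilon(x)=\alpha$, and let $v_\varepsilon(y_i)$ be $\beta$, $\gamma$, or $\bot$ according as $\varepsilon_i$ is $+$, $-$, or $0$. Put $s_0=y_1\vee\dots\vee y_n$. If only one sign occurs in $\varepsilon$, then $v_\varepsilon(s_0)\in\{\beta,\gamma\}$. If both occur, then the sides of $\delta_n$ get the values $\alpha$ and $\bot$. In that case some $v_\varepsilon(s_l)$ equals $\beta$, because $M_3\setminus\{\beta\}$ is a distributive sublattice.

We may thus take the least $l\ge0$ with $v_\varepsilon(s_l)\in\{\beta,\gamma\}$. Put $\lambda(\varepsilon)=l+1$ if this value is $\beta$, and $\lambda(\varepsilon)=-(l+1)$ if it is $\gamma$. The automorphism interchanging $\beta$ and $\gamma$ shows that $\lambda(-\varepsilon)=-\lambda(\varepsilon)$. If $\varepsilon\le\eta$, then $v_\varepsilon(s_l)\le v_\eta(s_l)$ for all $l$. Since $\beta$ and $\gamma$ are incomparable, $\lambda(\varepsilon)\ne-\lambda(\eta)$. Tucker's lemma gives $n\le k+1\le2^k$, a contradiction.
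\end{proof}

\begin{lemma}\label{le:bound}
Let $K$ be $N_5$ or $M_3$, let $\Sigma$ be a finite theory, and let $b,c\in L$. Suppose that $\Sigma(u,u')\le c$ whenever $u\ineq u'$ fails in $\two$, and that $\Sigma(u,u')\le b$ whenever it fails in $K$. Then for each $m\ge1$ we have $\prv{\delta_n}\le c\vee b^m$ for all sufficiently large $n$.
\end{lemma}
\begin{proof}
Let each pair in the support of $\Sigma$ have at most $k$ variables, and let $n>2^{km}$. Suppose that a chain for $\delta_n$ has weight $\nleq c\vee b^m$. Then all its axioms lie in the support and hold in $\two$, and hence in all distributive lattices. Moreover, fewer than $m$ of its steps have an axiom which fails in $K$.

Collect the terms substituted for the variables of the axioms in those steps. There are at most $km$ of them. By Lemma~\ref{le:wit}, some valuation $v$ in $K$ falsifies $\delta_n$ and maps these terms into a distributive sublattice. For each step $(C[\sigma(u)],C[\sigma(u')])$ of the chain, we now have $v(\sigma(u))\le v(\sigma(u'))$: either the axiom holds in $K$, or it is being evaluated in a distributive sublattice. Contexts are monotone, so $v(t_{i-1})\le v(t_i)$ along the whole chain. Thus $v$ satisfies $\delta_n$, a contradiction. Lemma~\ref{le:chain} finishes the proof.
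\end{proof}

\begin{theorem}[lattices]\label{th:lat}
A finite lattice $A$ is robust if and only if it is distributive. If $A$ is not distributive and $a\in L$ satisfies $a^2<a$, then $A$ is not finitely based under the $\LL$-order
\[
 p\ineq q=\begin{cases}
 1,&\text{if }p\le q,\\
 a^2,&\text{if }p=\top\text{ and }q=\bot,\\
 a,&\text{otherwise.}
 \end{cases}
\]
\end{theorem}
\begin{proof}
Suppose first that $A$ has a sublattice $K$ isomorphic to $N_5$ or $M_3$. Put $R=A^2\setminus\{(\top,\bot)\}$. If $(p\wedge r,q\wedge r)$ or $(p\vee r,q\vee r)$ equals $(\top,\bot)$, then so does $(p,q)$. Hence $R$ is stable, and clearly ${\le}\circ R\circ{\le}\subseteq R$. By Lemma~\ref{le:three}, the displayed map is an $\LL$-order. Let $\MM=\langle A,\ineq\rangle$.

If the left-hand side of $\delta_n$ takes the value $\top$, then so does $x$, and the two sides agree. Hence $\val{\delta_n}\ge a$ for all $n$. An inequality which fails in $\two$ has truth degree $a^2$, and one which fails in $K$ has truth degree at most $a$. For a finite basis $\Sigma$, Lemma~\ref{le:bound} with $b=a$, $c=a^2$, and $m=2$ would give $\prv{\delta_n}\le a^2$ for large $n$. So there is no finite basis.

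Now let $A$ be distributive. We check condition (iii) of Theorem~\ref{th:crit} with $k=2$. Given $t,t'$, choose valuations $v_1,v_2$ in $\two$ under which $(t,t')$ takes the values $(\top,\bot)$ and $(\bot,\top)$, respectively. If one of these values is not attained, choose the corresponding valuation arbitrarily. In $t$ and $t'$, replace each variable $z$ by $x\vee y$, $x$, $y$, or $x\wedge y$ according as $(v_1(z),v_2(z))$ is $(\top,\top)$, $(\top,\bot)$, $(\bot,\top)$, or $(\bot,\bot)$. This gives terms $u(x,y)$ and $u'(x,y)$ with $\Rg(u,u')\subseteq\Rg(t,t')$.

The map $(u,u')\colon\two^2\to\two^2$ fixes each value of $(t,t')$. For diagonal values this follows from idempotence, and for the others from the choice of $v_1,v_2$. Thus $t\approx u(t,t')$ and $t'\approx u'(t,t')$ hold in $\two$, and hence in $A$. The pair $(u(t,t'),u'(t,t'))$ is the required step.
\end{proof}

\begin{remark}
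The negative part of the proof applies to every bounded nondistributive lattice. It also excludes infinite bases in boundedly many variables. Five-element examples exist already over the three-element \L ukasiewicz chain.
\end{remark}

\section{Groups with Fuzzy Order}\label{sec:grp}

Stable relations on a group are symmetric, as we saw in the proof of Lemma~\ref{le:idem}. So every $\LL$-order on a group is a fuzzy equality in the sense of~\cite{BeVy}. If $\otimes$ is the ordinary product on $[0,1]$, taking $-\log$ identifies $\LL$-orders with bi-invariant metrics, with $\infty$ allowed as a distance.

In this section, $G$ is a finite group and terms are called \emph{words}. We write $w(G)$ for the set of values of $w$ and put $w(G)^\pm=w(G)\cup w(G)^{-1}$. The free group of rank $n$ in the variety generated by $G$ is denoted by $F_n(G)$. It is the finite group of all word maps $G^n\to G$. Standard facts on finite groups can be found in~\cite{Hu,KS}, and data on particular simple groups in~\cite{Atlas}.

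\begin{lemma}\label{le:words}
$G$ is robust if and only if there is $k$ such that for every word $w$ there are words $u(x_1,\dots,x_k)$ and $s_1,\dots,s_k$ with
\begin{equation}\label{eq:words}
 G\models w\approx u(s_1,\dots,s_k)\qquad\text{and}\qquad u(G)\subseteq w(G)^\pm.
\end{equation}
\end{lemma}
\begin{proof}
The stable relations on $G$ are the relations $R_S=\{(g,h);\ g^{-1}h\in S\}$, where $S$ contains $1$ and is closed under conjugation and inversion.

If $G$ is robust, apply Theorem~\ref{th:crit}(iii) to the pair $(1,w)$ and $S=w(G)^\pm$. Let $(u_1,u_2)$ be the axiom of the resulting step. In groups, a context has the form $y\mapsto sy^\epsilon s'$ with $\epsilon=\pm1$. Hence $G$ satisfies $w\approx s'^{-1}\sigma(u)s'$ for $u=u_1^{-\epsilon}u_2^{\epsilon}$, and $u(G)\subseteq S$. Moving the conjugation into the substituted words gives~\eqref{eq:words}.

Conversely, let $\Rg(t,t')\subseteq R_S$ and apply \eqref{eq:words} to $w=t^{-1}t'$. Then $u(G)\subseteq S$, and $(t\cdot1,\ t\cdot u(s_1,\dots,s_k))$ is a suitable step with axiom $(1,u)$. The identities of $G$ have a finite basis by~\cite{OP}.
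\end{proof}

\subsection{Necessary Conditions}

Let $d(u)$ be the greatest common divisor of the exponent sums of the variables in $u$; it is $0$ if all the sums vanish. Substituting suitable powers of one element shows that
\begin{equation}\label{eq:powers}
 g^{d(u)}\in u(G)\quad\text{for all }g\in G.
\end{equation}
In the next two lemmas, we construct words $w$ whose values are of a special kind, but for which \eqref{eq:words} forces $d(u)$ to be prime to $p$. Then \eqref{eq:powers} shows that many elements of $G$ are of that kind.

We use the following result of Camina and Herzog~\cite{CH}, Navarro and Tiep~\cite{NT}, and Navarro, Solomon, and Tiep~\cite{NST}; see also~\cite{Br}. Suppose that every $p$-element of $G$ has a conjugacy class of size prime to $p$. Then either the Sylow $p$-subgroups of $G$ are abelian, or $p\in\{3,5\}$ and $G$ has a section isomorphic to $Ru$, $J_4$, $Th$, or ${}^2F_4(q)'$. All these simple groups have nonabelian Sylow $2$-subgroups. So if the hypothesis holds for every prime $p$, then all Sylow subgroups of $G$ are abelian.

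\begin{lemma}\label{le:sylow}
If $G$ is robust, then its Sylow subgroups are abelian.
\end{lemma}
\begin{proof}
It suffices to show, for each $p$, that every $p$-element is central in some Sylow $p$-subgroup. We may assume that a Sylow $p$-subgroup $P$ has nilpotency class $c\ge2$. Let $k$ be as in Lemma~\ref{le:words} and let $e$ be the exponent of $G$. Put $F=F_n(P)$, and let $Z=\gamma_c(F)$ be the $c$-th term of its lower central series. Then $Z$ is central, and
\begin{equation}\label{eq:count}
 |F/Z|\le e^{n+n^2+\dots+n^{c-1}},\qquad|Z/Z^p|\ge p^{\binom nc}.
\end{equation}
The first bound holds because $\gamma_i(F)/\gamma_{i+1}(F)$ is generated by $n^i$ commutators. For the second, we check that the commutators $[x_{i_1},\dots,x_{i_c}]$ with $i_1<\dots<i_c$ are independent modulo $Z^p$. Suppose that one of them occurs in a relation with an exponent prime to $p$. Send its variables to arbitrary elements of $P$ and all other variables to $1$. This gives $\gamma_c(P)=\gamma_c(P)^p$, which is impossible for a nontrivial finite $p$-group.

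If $p\mid d(u)$ and $s_1,\dots,s_k\in F$, then the coset $u(s_1,\dots,s_k)Z^p$ depends only on the cosets $s_iZ$ and on the image of $u$ in $F_k(P)$. So at most $|F_k(P)|\cdot|F/Z|^k$ cosets of $Z^p$ arise in this way. By~\eqref{eq:count}, for large $n$ some $z\in Z$ is not of the form $u(s_1,\dots,s_k)$ with $p\mid d(u)$.

The natural map $F_n(G)\to F$ takes a Sylow $p$-subgroup $Q$ of $F_n(G)$ onto $F$. Let $w$ be a word representing a preimage of $z$ in $\gamma_c(Q)$. Every homomorphism $F_n(G)\to G$ takes $Q$ into a Sylow $p$-subgroup, and so takes $w$ into the center of that subgroup. Now choose $u,s_1,\dots,s_k$ as in~\eqref{eq:words}, replacing any additional variables in the $s_i$ by $1$. The identity in \eqref{eq:words} holds in $F$, so $p\nmid d(u)$. By~\eqref{eq:powers}, every $p$-element lies in $u(G)\subseteq w(G)^\pm$, and is therefore central in a Sylow $p$-subgroup.
\end{proof}

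\begin{lemma}\label{le:cent}
Let $G$ be robust, let $p$ be a prime dividing $|G'|$, and let $r\ne p$ be a prime. If a $p$-element $g$ commutes with an $r$-element $h$, possibly $h=1$, then $g\in C_G(h)'$.
\end{lemma}
\begin{proof}
A Sylow $p$-subgroup $P$ is abelian by Lemma~\ref{le:sylow}. Since $p$ divides $|G'|$, the group $G$ has no normal $p$-complement. By Burnside's transfer theorem, there are a prime $q\ne p$ and a $q$-element $\tau$ which normalizes $P$ but does not centralize it. By coprime action, $\tau$ acts nontrivially on $E=\{y\in P;\ y^p=1\}$. If $h=1$, we may take $r=q$. So we can assume that $r$ divides $|G|$.

Let $k$ be as in Lemma~\ref{le:words} and put $n=k+1$. For a prime $\ell$, let $e_\ell$ be the $\ell$-part of the exponent of $G$. Let $Q$ be the free $\mathbb Z/e_q$-module on $x_1,\dots,x_n$, and let $B$ be the free $(\mathbb Z/e_p)[Q]$-module on $y_1,\dots,y_n$. Write both multiplicatively, let $z$ have order $e_r$, and put
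\[
 K=(B\rtimes Q)\times\langle z\rangle,\qquad\kappa=[x_1,y_1]\cdots[x_n,y_n]\,z.
\]
For each $\ell$, the Sylow $\ell$-subgroups of $K$ are free $\mathbb Z/e_\ell$-modules, possibly of rank zero.

We first show that the natural epimorphism $\rho\colon F_{2n+1}(G\times K)\to K$ splits. Its domain embeds in a power of $G\times K$, so its Sylow $\ell$-subgroups are abelian of exponent dividing $e_\ell$. Let $H$ be a minimal subgroup with $\rho(H)=K$. Then $J=H\cap\ker\rho$ lies in the Frattini subgroup of $H$ and is nilpotent. Its Sylow $\ell$-subgroup $J_\ell$ is therefore abelian and normal in $H$. If $S$ is a Sylow $\ell$-subgroup of $H$, then $S/J_\ell$ is a free $\mathbb Z/e_\ell$-module, so $J_\ell$ has a complement in $S$. By Gasch\"utz's theorem, it has a complement in $H$. Minimality gives $J_\ell=1$. Thus $\rho$ restricts to an isomorphism $H\to K$.

Let $w$ be a word representing the preimage of $\kappa$ in $H$. Every value of $w$ in $G$ is the image of $\kappa$ under a homomorphism $K\to G$. Consequently, every element of $w(G)^\pm$ has the form
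\begin{equation}\label{eq:form}
 g_1h_1,\quad\text{where $h_1$ is an $r$-element and $g_1$ is a $p$-element of }C_G(h_1)'.
\end{equation}
Take $u,s_1,\dots,s_k$ as in~\eqref{eq:words}, again with no additional variables, and put $\kappa_l=\rho(s_l)$. For every homomorphism $\varphi\colon K\to G$ we have
\begin{equation}\label{eq:hom}
 \varphi(\kappa)=u(\varphi(\kappa_1),\dots,\varphi(\kappa_k)).
\end{equation}

First let $\varphi$ kill $B\rtimes Q$ and send $z$ to an element of order $r$. By~\eqref{eq:hom}, $u$ takes a nontrivial value in a group of order $r$. Hence $r\nmid d(u)$.

Next, represent the $Q$-components of $\kappa_1,\dots,\kappa_k$ by vectors in $\mathbb Z^n$. Since $n>k$, some vector $(m_1,\dots,m_n)\in\mathbb Z^n$ with greatest common divisor $1$ is orthogonal to all of them. Choose $j$ with $q\nmid m_j$, and choose $y\in E$ which does not commute with $\tau^{m_j}$. Since $Q$ and $B$ are free modules, there is a homomorphism $\varphi\colon K\to G$ with
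\[
 \varphi(x_i)=\tau^{m_i},\qquad\varphi(y_j)=y,\qquad\varphi(y_i)=1\ \ (i\ne j),\qquad\varphi(z)=1.
\]
All $\varphi(\kappa_l)$ lie in $E$, while $\varphi(\kappa)=[\tau^{m_j},y]\ne1$. By~\eqref{eq:hom}, $u$ takes a nontrivial value in an elementary abelian $p$-group. Hence $p\nmid d(u)$.

The order of $gh$ is thus prime to $d(u)$, and \eqref{eq:powers} gives $gh\in u(G)\subseteq w(G)^\pm$. The decomposition of an element into commuting $p$- and $r$-parts is unique, so \eqref{eq:form} yields $g\in C_G(h)'$.
\end{proof}

\subsection{Robust Groups}

\begin{lemma}\label{le:pos}
All finite abelian groups and the groups $S_3$, $A_5$, and $\PSL_2(8)$ are robust.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{le:words}. In an abelian group, $w$ is equivalent to an instance of $u=x^{d(w)}$, and $u(G)\subseteq w(G)$ by~\eqref{eq:powers}.

In each of the other three groups, elements of equal order are conjugate under $\Aut(G)$. Thus $w(G)$ consists of all elements whose order lies in the set $O$ of orders of values of $w$. In $S_3$ and $A_5$, all nontrivial elements have prime order. Choose $j$ congruent to $1$ modulo the primes in $O$ and to $0$ modulo the other prime divisors of $|G|$. Then $G$ satisfies $w\approx w^j$, and $u=x^j$ has the same values as~$w$.

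Let $G=\PSL_2(8)$. Its element orders are $1,2,3,7,9$, and its maximal subgroups are $2^3{:}7$ and the dihedral groups $D_{14}$ and $D_{18}$ of orders $14$ and $18$. For $n\ge2$, restrict word maps to the $n$-tuples which generate $G$ and to the remaining $n$-tuples. This represents $F_n(G)$ as a subdirect product of two groups $F^+$ and $F^0$. By a theorem of Hall~\cite{Hall}, $F^+$ consists of all $\Aut(G)$-equivariant maps from generating tuples to $G$, and so is a direct power of $G$. The group $F^0$ is solvable. The two have no nontrivial common quotient, whence
\begin{equation}\label{eq:hall}
 F_n(G)=F^+\times F^0.
\end{equation}
This way of constructing words is also used by Lubotzky~\cite{Lub}.

Regard $w$ as an element of $F_n(G)$. For $i\in\{0,1,3\}$, choose $j_i\equiv i\pmod 9$ such that, for $\ell\in\{2,7\}$, we have $j_i\equiv1\pmod\ell$ if $\ell\in O$ and $j_i\equiv0\pmod\ell$ otherwise. If $O$ contains neither $3$ nor $9$, take $u=x^{j_0}$ and $s_1=w$. If it contains both, take $u=x^{j_1}$ and $s_1=w$. Two cases remain.

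Suppose that $3\in O$ and $9\notin O$. Write $w=w_3w'$, where $w_3$ and $w'$ are the $3$-part and the $3'$-part of $w$. It suffices to find a $3$-element $y\in F_n(G)$ which commutes with $w'$ and satisfies $y^3=w_3$. Indeed, then $w=(yw')^{j_3}$, and all values of $u=x^{j_3}$ have orders in $O$. We find $y$ in each factor of~\eqref{eq:hall}. In each coordinate of $F^+$, either $w_3=1$, or $w'=1$ and $w_3$ has order $3$ and is a cube in $G$. So $y$ exists there.

The group $F^0$ has a normal Sylow $3$-subgroup $B$, because every proper subgroup of $G$ has one. Since $2^3{:}7$ and $D_{14}$ have order prime to $3$, the natural map $F^0\to F_n(D_{18})$ takes $B$ isomorphically onto the Sylow $3$-subgroup of $F_n(D_{18})$. The variety generated by $D_{18}$ contains every finite extension of an abelian group of exponent dividing $9$ by an elementary abelian $2$-group, as one sees by decomposing the former into simultaneous eigenspaces. Hence $B\cong U/U'U^9$, where $U$ is the subgroup generated by the squares in the absolutely free group of rank $n$. As $U$ is free, $B$ is a free $\mathbb Z/9$-module. By coprime action, $C_B(w')$ is a direct summand of $B$, so it is free as well. The component of $w_3$ lies in this summand and has order dividing $3$. It is therefore a cube there, as required.

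Finally, suppose that $9\in O$ and $3\notin O$. The group $D_{18}$ has an endomorphism which cubes all rotations. So a value of $w$ of order $9$ on a tuple from $D_{18}$ would give a value of order $3$. It follows that $w$ and $w^{j_0}$ agree on all nongenerating tuples. By \eqref{eq:hall} for $n=3$, there is a word $u$ such that
\[
 u(g_1,g_2,g_3)=\begin{cases}
 g_1,&\text{if }\langle g_1,g_2,g_3\rangle=G\text{ and the order of $g_1$ is in }O,\\
 1,&\text{if }\langle g_1,g_2,g_3\rangle=G\text{ and the order of $g_1$ is not in }O,\\
 g_1^{j_0},&\text{if }\langle g_1,g_2,g_3\rangle\ne G.
 \end{cases}
\]
All its values have orders in $O$. The group $G$ is $2$-generated and $\Aut(G)$ acts freely on generating tuples. So \eqref{eq:hall} also provides $s_2,s_3\in F_n(G)$ whose values on every generating tuple generate $G$. On a nongenerating tuple, the values of $w,s_2,s_3$ lie in a proper subgroup. Hence $w=u(w,s_2,s_3)$ on both kinds of tuples.
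\end{proof}

We can now collect the results on groups.

\begin{theorem}[groups]\label{th:grp}
Let $G$ be a finite group.
\begin{enumerate}
\item[\rm(i)] If $G$ is robust, then its Sylow subgroups are abelian and $|G'|$ is coprime to $|G:G'|$.
\item[\rm(ii)] If $G$ is nilpotent, then it is robust if and only if it is abelian.
\item[\rm(iii)] All finite groups in the variety generated by $G$ are robust if and only if $G$ is abelian.
\item[\rm(iv)] If $G$ is nonabelian and simple, then it is robust if and only if it is isomorphic to $A_5$ or $\PSL_2(8)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All assertions that a group is robust follow from Lemma~\ref{le:pos}. Lemma~\ref{le:cent} with $h=1$ shows that, for robust $G$, the subgroup $G'$ contains all $p$-elements whenever $p$ divides $|G'|$. With Lemma~\ref{le:sylow}, this gives (i), and (ii) follows. If $p$ divides $|G'|$, then $G\times C_p$ belongs to the variety generated by $G$ and violates (i). This proves (iii).

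Let $G$ be robust, nonabelian, and simple. By Walter's theorem~\cite{Wa}, together with the identification of the groups of Ree type~\cite{Bo}, a nonabelian simple group with abelian Sylow $2$-subgroups is $J_1$, a Ree group ${}^2G_2(q)$, or $\PSL_2(q)$ with $q>3$ and either $q=2^f$ or $q\equiv\pm3\pmod8$. Ree groups have nonabelian Sylow $3$-subgroups. In $J_1$, an element of order $5$ has centralizer $C_5\times S_3$. The involutions of this centralizer are outside its derived subgroup, contrary to Lemma~\ref{le:cent}.

In $\PSL_2(q)$, every element of odd prime order has an abelian centralizer. By Lemma~\ref{le:cent}, $G$ therefore has no element whose order is a product of two distinct primes. On the other hand, $G$ has cyclic subgroups of orders $(q\pm1)/\gcd(2,q-1)$, so both numbers are prime powers. If $q\equiv\pm3\pmod8$, one of them is congruent to $2$ modulo $4$ and must equal $2$. This gives $q=5$. If $q=2^f$, one of them is divisible by $3$ and must be a power of $3$. The classical solution of $|2^f-3^j|=1$ gives $q\in\{4,8\}$. Finally, $\PSL_2(4)\cong\PSL_2(5)\cong A_5$.
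\end{proof}

We have also determined the structures of degrees over which the two classical finite basis theorems remain true.

\begin{theorem}\label{th:dich}
For a complete residuated lattice $\LL$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\LL$ is idempotent.
\item[\rm(ii)] Every finite lattice with $\LL$-order is finitely based.
\item[\rm(iii)] Every finite group with $\LL$-order is finitely based.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemma~\ref{le:idem} with Theorems~\ref{th:crit}, \ref{th:lat}, and~\ref{th:grp}.
\end{proof}

\begin{remark}
Robustness is not determined by the identities of an algebra. The groups $S_3$ and $S_3\times C_3$ generate the same variety, but only the first is robust. The same example shows that robustness is not preserved by direct products and that abelian Sylow subgroups do not suffice for it.
\end{remark}

\section{Application: Lattices of Truth Degrees}\label{sec:app}

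Vychodil~\cite[Section~5]{Vy:Fil} obtains models from $\LL$ itself by taking the residuum as the fuzzy order. The inequalities
\[
 p\to q\le(p\wedge r)\to(q\wedge r),\qquad p\to q\le(p\vee r)\to(q\vee r)
\]
hold in every residuated lattice, so $\to$ is an $\LL$-order on $\langle L,\wedge,\vee\rangle$. Denote the resulting structure by $\MM_\LL$. Its truth degrees measure, within $\LL$, how far the lattice of degrees satisfies each lattice law. Here we have no freedom to choose the fuzzy order, but Lemma~\ref{le:bound} still applies.

\begin{theorem}\label{th:app}
Let $\LL$ be a finite residuated lattice whose only $\otimes$-idempotents are $0$ and $1$. Then $\MM_\LL$ is finitely based if and only if the lattice $L$ is distributive.
\end{theorem}
\begin{proof}
The distributive case follows from Theorem~\ref{th:lat}. Let $L$ have a sublattice $K$ isomorphic to $N_5$ or $M_3$, and let $a$ be an atom of $L$. The map $p\mapsto a\otimes p$ takes values in $\{0,a\}$ and preserves joins. It also preserves meets: if $a\otimes p=a\otimes q=a$, then $a=a\otimes p\otimes q\le a\otimes(p\wedge q)$. So it is a homomorphism onto a distributive lattice. If $p$ and $q$ are the values of the two sides of $\delta_n$ under a valuation, it follows that $a\otimes p=a\otimes q\le q$. Thus every $\delta_n$ is true in $\MM_\LL$ to degree at least $a$.

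Suppose that $\Sigma$ is a finite basis. An inequality which fails in $\two$ has truth degree $1\to0=0$. One which fails in $K$ has truth degree less than $1$. The powers of any element less than $1$ decrease to an idempotent, which must be $0$. Since $\otimes$ is commutative and distributes over joins, a finite join of nilpotent elements is nilpotent. So the join $b$ of the truth degrees of all inequalities failing in $K$ satisfies $b^m=0$ for some $m$. Lemma~\ref{le:bound} with $c=0$ gives $\prv{\delta_n}=0$ for large $n$, a contradiction.
\end{proof}

\begin{example}
The ideals of a finite commutative local ring form a residuated lattice under the product of ideals, with $I\to J=(J:I)$. All proper ideals are nilpotent, so Theorem~\ref{th:app} applies. If the maximal ideal $\mathfrak m$ is principal, the ideals are totally ordered. Otherwise, the subspaces of $\mathfrak m/\mathfrak m^2$ yield a copy of $M_3$. Hence $\MM_\LL$ is finitely based if and only if $\mathfrak m$ is principal. The ring $\mathbb F_2[x,y]/(x,y)^2$ gives a six-element example with no finite basis.
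\end{example}

\begin{remark}
The assumption on idempotents cannot be omitted. Adjoin two elements $e<1$ above $N_5$. Let $1$ be the unit, put $e\otimes e=e$, and let all remaining products be $0$. This defines a residuated lattice. Collapsing $N_5$ is a lattice homomorphism onto a totally ordered lattice. So if an inequality holds in $\two$, then in any valuation falsifying it both sides take values in $N_5$, and their residuum is $e$. The truth degrees are therefore $1$ for the laws of $L$, $e$ for the other laws of distributive lattices, and $0$ otherwise. A finite basis of identities of $L$ with degree $1$, together with the distributive law with degree $e$, is a finite basis of $\MM_\LL$.
\end{remark}

\subsubsection*{Conclusions}
As soon as one truth degree differs from its square, the finite basis theorems for lattices and groups fail in fuzzy inequational logic. The class of finite algebras which remain finitely based under all fuzzy orders is then independent of the structure of degrees. We determined this class among lattices, nilpotent groups, and simple groups. For arbitrary finite groups, we have the criterion of Lemma~\ref{le:words} and necessary structural conditions, but no complete structural description. We also do not know whether robustness of a finite group is decidable.

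\end{document}
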